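# The Price of Heterogeneity in Federated $\mathcal X$-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated $\mathcal X$-armed bandit, $M$ clients with different local objectives have $T$ rounds to maximize their average, a Lipschitz function on $[0,1]^d$. We determine how many bits they must exchange. If the deviations of the local objectives from their average lie in a convex symmetric class $\mathcal H$, the cost of average regret $\epsilon$ is governed by

$$\Gamma(\epsilon)=\sup_{\epsilon\le\gamma\le1}\ \min\{\mathrm{fat}_\gamma(\mathcal H),\epsilon^{-d}\}\cdot\min\{M,\gamma^2/\epsilon^2\},$$

where $\mathrm{fat}$ is the fat-shattering dimension. We give an algorithm, `Fed-CAE`, that attains the minimax regret for every such class, and a lower bound against all interactive protocols. Together they give the whole regret–communication trade-off, up to logarithmic factors and one bit per client. This holds for every class of Lipschitz deviations when $M$ is fixed or $T$ is large. For unrestricted deviations, and for Hölder deviations of any order, it holds for all $M$ and $T$.

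## 1 Introduction

Federated bandits ask several clients to find the best action for a population when each can only experiment on its own part of it (Shi and Shen, 2021). Li, Song, Honorio and Lin (2022) introduced the version with a continuum of arms. Their algorithm `Fed-PNE` attains the optimal regret $\widetilde O((MT)^{(d+1)/(d+2)})$ for large $T$. It communicates rarely, but every client reports on every active region, so the amount of information sent grows like $T^{d/(d+2)}$.

Li et al. argue informally that this growth cannot be avoided, since any of the regions could hold the optimum. That argument does not involve the differences between clients. In their motivating applications, those differences may be much simpler than the objective.

- **Dosage selection.** The dose–response curve may be irregular, while hospitals differ through a few demographic factors.
- **Hyper-parameter tuning.** Accuracy may be rugged, while a change of device adds only a smooth trend.

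We show that the clients only have to pay for their differences. This is not immediate, because no client observes its own deviation. Moreover, the best arm may look bad to most clients and be optimal only because of a small minority.

**Table 1.** Bits needed for regret $\widetilde O(\epsilon MT)$, where $\epsilon\ge\max\{(MT)^{-1/(d+2)},1/T\}$. Here $\bar M=\min\{M,\epsilon^{-2}\}$. Logarithmic factors and an additive $M$ are omitted.

| Algorithm | Deviations | Bits | Lower bound |
|---|---|---|---|
| `Fed-PNE` (large $T$) | any | $M\epsilon^{-d}$ | |
| This work | unrestricted | $\bar M\epsilon^{-d}$ | matching |
| This work | $\beta$-Hölder, $1\le\beta\le d/2$ | $\epsilon^{-d/\beta}$ | matching |
| This work | $\beta$-Hölder, $\beta\ge\max\{1,d/2\}$ | $\bar M^{1-d/(2\beta)}\epsilon^{-d/\beta}$ | matching |
| This work | any Lipschitz class, with $M$ fixed or $T\ge\epsilon^{-(d+2)}$ | $\Gamma(\epsilon)$ | matching |

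The paper makes three contributions.

- **An algorithm for every heterogeneity class.** `Fed-CAE` attains the minimax regret, with the full speed-up from $M$ clients, using $\widetilde O(1+\mathrm{fat}_\epsilon(\mathcal H))$ bits per client on average. For finite-dimensional deviations this is polylogarithmic in $T$, although the objective is an arbitrary Lipschitz function.
- **A lower bound for each class.** It holds for each class of Lipschitz deviations individually, and for every Hölder class. For unrestricted deviations it proves the dependence on $T$ claimed by Li et al.
- **The dependence on the number of clients.** For Hölder deviations it changes at $\beta=d/2$. In particular, if the local objectives are Lipschitz and $d\ge2$, the factor $M$ in the cost of `Fed-PNE` disappears.

## 2 Preliminaries

Constants may depend on $d$ and on the smoothness and locality constants of $\mathcal H$. The notations $\widetilde O$ and $\widetilde\Omega$ also hide powers of $\log(2MT)$. We write $\|\cdot\|$ for the sup norm and $\langle p,u\rangle=\sum_xp(x)u(x)$.

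### 2.1 Problem Formulation and Performance Measure

Let $\mathcal X=[0,1]^d$ with $d\ge1$, and let $M\ge2$. In each round $t\le T$, client $m$ pulls an arm $x_{m,t}$ and observes an independent reward in $[0,1]$ with mean $f_m(x_{m,t})$. Replacing a reward $r$ by a Bernoulli$(r)$ variable, we may assume that rewards are Bernoulli.

The global objective is $f=\frac1M\sum_mf_m$, with maximum $f^*=f(x^*)$ and gaps $\Delta(x)=f^*-f(x)$. The cumulative regret is

$$R(T)=\sum_{t=1}^T\sum_{m=1}^M\Delta(x_{m,t}).$$

Put $\epsilon_0=(MT)^{-1/(d+2)}$. For Lipschitz $f$, even a centralized learner with $MT$ pulls has worst-case expected regret $\Omega(\epsilon_0MT)$ (Bubeck et al., 2011, Theorem 13).

### 2.2 Hierarchical Partitioning

The nodes at depth $h$ are the $2^{dh}$ dyadic cubes of side $2^{-h}$. They form a partition $\mathcal P_h$ of $\mathcal X$. Each node contains its lowest corner, and $X_h$ denotes the set of these corners. Note that $X_h\subset X_{h+1}$.

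### 2.3 Communication Model

After any round, any client may send a bit string to the server, which broadcasts it. Each bit is counted once. Silence and shared randomness are free. Under a budget of $B$ bits, only the first $B$ bits are delivered, ordered by round and then by sender.

### 2.4 Definitions and Assumptions

**Assumption 1 (Smoothness).** The global objective $f$ is 1-Lipschitz.

**Assumption 2 (Heterogeneity).** Each deviation $g_m=f_m-f$ belongs to a known class $\mathcal H$ of functions $\mathcal X\to[-1,1]$. The class is convex, $\mathcal H=-\mathcal H$, and its restriction to each finite set is closed.

The deviations are unknown and satisfy $\sum_mg_m=0$.

**Definition 1.** $\mathrm{fat}_\gamma(\mathcal H)$ is the supremum of $|S|$ over finite sets $S$ with $[-\gamma,\gamma]^S\subseteq\mathcal H|_S$. For a target accuracy $\epsilon$, let

$$D_\gamma=\min\{\mathrm{fat}_\gamma(\mathcal H),\epsilon^{-d}\},\qquad\Gamma(\epsilon)=\sup_{\epsilon\le\gamma\le1}D_\gamma\min\{M,\gamma^2/\epsilon^2\}.$$

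This is the usual fat-shattering dimension. Indeed, if $S$ is $\gamma$-shattered around any witness, symmetry gives $\sup_{g\in\mathcal H}\langle p,g\rangle\ge\gamma\|p\|_1$ for all $p\in\mathbb R^S$. By separation, $\mathcal H|_S$ then contains the cube.

For $0\le\beta\le1$, the Hölder class $\mathcal H_\beta$ consists of all $g$ with $|g|\le1$ and $|g(x)-g(y)|\le2\|x-y\|^\beta$. For $\beta=n+\alpha$, with $n\ge1$ an integer and $0<\alpha\le1$, the derivatives of order at most $n$ must be bounded by 1, and those of order $n$ must lie in $\mathcal H_\alpha$. Thus $\mathcal H_0$ imposes no restriction, as in Li et al. (2022), and $\mathcal H_1$ covers all 1-Lipschitz local objectives.

**Definition 2.** $\mathcal H$ is *regular* if its members are $\Lambda$-Lipschitz for a constant $\Lambda$, or if it is some $\mathcal H_\beta$. It is *local* if, for a constant $C$ and all $b$ and $\gamma$,

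$$\sum_{P\in\mathcal P_b}\mathrm{fat}_\gamma(\mathcal H|_P)\le C\big(2^{db}+\mathrm{fat}_\gamma(\mathcal H)\big).$$

Every $\mathcal H_\beta$ is both regular and local (Lemma B.2).

## 3 Algorithm and Analysis

At fine scales the set of near-optimal nodes is too complex to transmit, so ordinary node elimination is too expensive. Our algorithm instead maintains the set of arms at which the heterogeneity has not yet been cancelled. This set has a short description. The search for good arms is done privately by the clients.

### 3.1 The `Fed-CAE` Algorithm

The name stands for Calibrate, Audit, Eliminate. Given $\epsilon\in[\epsilon_0,1]$, set

$$J=\lceil\epsilon^{-(d+2)}/T\rceil\le M,\qquad H=\lfloor\log_2(1/(8\epsilon))\rfloor,\qquad L=C_0\lceil\log(2MT)\rceil^3,$$

where $C_0$ is a large integer constant. The number $J$ is the degree of parallelism needed to finish in time.

**Levels and blocks.** Phase $h\in\{0,\dots,H\}$ has accuracy $\eta=2^{-h}$ and uses the $K=\eta^{-d}$ arms of $X_h$. Its *levels* $j=j_0,\dots,h$ have accuracies $t_j=2^j\eta$, where

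$$j_0=\min\big\{h,\ \min\{j\ge0:J4^{-j}\le K\}\big\}.$$

The *blocks* of level $j$ are the $n_j=2^{db_j}$ sets $X_h\cap P$ with $P\in\mathcal P_{b_j}$, where

$$b_j=\min\big\{h,\ \min\{b\ge0:2^{db}\ge J4^{-j}\}\big\}.$$

For each block $A$ of level $j$, fix a smallest $t_j$-net $\mathcal N_{j,A}$ of $\mathcal H|_A$. Its elements are sent as fixed-length indices. Define

$$E=\max_{h\le H}\sum_{j=j_0}^h\min\{M,L4^j\}\sum_A\lceil\log_2|\mathcal N_{j,A}|\rceil,\qquad N=4^{d+1}E+J+L.$$

**Panels.** An *$n$-panel* is a fresh list of $n$ independent uniformly random clients if $n<M$, and the list of all clients otherwise.

Quantities indexed by $m$ below are defined for all clients, from independent reward sequences drawn in advance for each call. A client performs the corresponding pulls only when a panel seat requires them.

---

**Algorithm 1: Calibrate$(Q)$, for $Q\subseteq X_h$**

Set $\tilde f_{h+1}=W_{h+1}=q_{m,h+1}=0$. For $j=h,h-1,\dots,j_0$:

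1. For $x\in Q$, let $Y_{m,j}(x)$ be the mean of $L/t_j^2$ fresh pulls by client $m$.
2. On each level-$j$ block $A$, let $q_{m,j}$ be the first element of $\mathcal N_{j,A}$ within $4t_j$ of $Y_{m,j}-\tilde f_{j+1}$ on $Q\cap A$. If there is none, use the first element.
3. Let $\delta_{m,j}$ be $q_{m,j}-q_{m,j+1}$, clipped to $[-21t_j,21t_j]$.
4. For each block $A$, an $L4^j$-panel sends the indices of $q_{m,j}$ and $q_{m,j+1}$ for the blocks containing $A$. On $A$, let $W_j$ be $W_{j+1}$ plus the panel average of $\delta_{m,j}$.
5. For each block $A$, an $L4^{j_0}$-panel sends the index of $q_{m,j}$ and the values of $Y_{m,j}$ on $Q\cap A$. On $Q\cap A$, let $\tilde f_j$ be $W_j$ plus the panel average of $Y_{m,j}-q_{m,j}$.

Return $W=W_{j_0}$ and $\tilde f=\tilde f_{j_0}$.

---

The next routine involves no communication. It uses a public incumbent arm $\hat x$ and a public number $v\le f(\hat x)$.

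---

**Algorithm 2: Scan$(A,t,V)$ for client $m$, with $t=2^{-r}$ and $V\subset\mathbb R^A$ compact and convex**

Set $\lambda=t/|A|$, $\ell_0\equiv0$ and $w_0\equiv1$. For $i=0,\dots,r$:

1. Let $(u_i,c_i)$ minimize $c-\lambda\sum_{x\in A}\ln(u(x)+c-\ell_i(x))$ over $u\in V$ and $c\ge v$, with all arguments of the logarithm positive.
2. Put $s_i=u_i+c_i-\ell_i$ and $w_{i+1}=(s_i+t)/2$.
3. Let $\pi_i=\lambda/s_i$ if $c_i>v$, and let $\pi_i$ be the point mass at $\hat x$ otherwise.
4. Pull each $x\in A$ another $\lceil L/w_{i+1}(x)^2\rceil$ times. Let $\ell_{i+1}(x)$ be the mean of these pulls minus $w_{i+1}(x)/2$.

Return $u=\sum_i\omega_iu_i$ and $\pi=\sum_i\omega_i\pi_i$, where $\omega_i=2^i/(2^{r+1}-1)$. If $V$ is empty, return $0$ and the point mass at $\hat x$.

---

**Algorithm 3: `Fed-CAE`**

Start with the active region $\mathcal A=\mathcal X$, $\hat x=0$ and $v=0$. For $h=0,\dots,H$:

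1. If $K\le N$ (a *coarse phase*), put $Z=X_h\cap\mathcal A$.
2. Otherwise (a *fine phase*, in which $j_0=0$), put $Z=\emptyset$ and $\mathcal C=X_h\cap\mathcal A$. Repeat the following until $\mathcal C$ is empty, at most $dh+1$ times.
   - **Calibrate.** Let $Q$ consist of $N$ independent uniform draws from $\mathcal C$. Run Calibrate$(Q)$.
   - **Audit.** For each level $j$ and each block $A$ meeting $\mathcal A$, draw an $L2^j$-panel. Each member $m$ runs Scan$(A\cap\mathcal A,t_j,V)$ with
     $$V=\{g|_{A\cap\mathcal A}:g\in\mathcal H,\ |g-q_{m,j}|\le7t_j\text{ on }Q\cap A\}.$$
     It rounds the output $u$, within $t_j$, to some $u_{m,j}\in\mathcal N_{j,A}$, and sends the indices of $u_{m,j}$, $q_{m,j}$ and $q_{m,j+1}$. If $j=0$, it also sends $L$ independent draws from the output $\pi$, which are added to $Z$.
   - **Eliminate.** Client $m$ *objects* to $x$ at level $j$ if
     $$u_{m,j}(x)>q_{m,j}(x)+8t_j\quad\text{or}\quad|q_{m,j}(x)-q_{m,j+1}(x)|>21t_j.$$
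     Remove $x$ from $\mathcal C$ if $W(x)\le8\eta$ and, at every level, no auditor of the block containing $x$ objects to it.
3. Run Calibrate$(Z)$. Set $\hat x=\arg\max_Z\tilde f$ and $v=\tilde f(\hat x)-\eta$.
4. In a coarse phase, replace $\mathcal A$ by the union of the depth-$h$ nodes whose corner $x\in Z$ satisfies $\tilde f(x)\ge\tilde f(\hat x)-3\eta$.

A client with no task pulls $\hat x$, as do all clients after the last phase.

---

Each level of Calibrate, and each audit, lasts as many rounds as its busiest client could need. This length is public. The algorithm stops at round $T$ wherever it is.

**Algorithm Explanation.** Calibration gives each client a model $q_{m,j}$ of its deviation, and computes an approximate average $W$ of these models. The true deviations sum to zero, so a large $W(x)$ shows that the models overestimate at $x$. The audit detects underestimates. If neither occurs at a near-optimal arm, the clients' proposals must contain a good arm. Removing an arm from $\mathcal C$ therefore does not declare it bad.

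### 3.2 Theoretical Analysis

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and let $\epsilon\in[\epsilon_0,1]$. Then `Fed-CAE` satisfies

$$\mathbb E[R(T)]=\widetilde O(\epsilon MT+M).$$

It communicates in $O(\log^3(2MT))$ rounds and always sends at most

$$\widetilde O\big(M+\Gamma(\epsilon)+JD_\epsilon\big)$$

bits. If $\mathcal H$ is local, it sends at most $\widetilde O(M+\Gamma(\epsilon))$ bits.

**Remark 3.1.** The proof is in Appendix C.1. It needs no smoothness of the local objectives. The choice $\epsilon=\epsilon_0$ gives regret $\widetilde O((MT)^{(d+1)/(d+2)}+M)$. The additive $M$ replaces the term $M^{1+d/2}$ in the bound of Li et al. for this partition.

**Remark 3.2 (Communicated Information).** Since $J\le M$ and $\Gamma(\epsilon)\le MD_\epsilon$, the cost is always $\widetilde O(M(1+D_\epsilon))$. If the deviations lie in a known $p$-dimensional linear space, then $\widetilde O(Mp)$ bits suffice for the minimax regret, in any fixed dimension $d$.

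### 3.3 Communication Lower Bound

**Theorem 3.2.** For every regular class $\mathcal H$ there is $c>0$ such that the following holds for all $M\ge2$, $T\ge1$ and $\epsilon\in[\epsilon_0,1]$. If an algorithm with budget $B$ has $\mathbb E[R(T)]\le c\epsilon MT$ on all instances satisfying Assumptions 1 and 2, then

$$B+M\ge\frac{c\,\Gamma(\epsilon)}{\log^2(2MT)}.$$

Let $R^*(B)$ be the minimax expected regret under budget $B$, and put

$$\epsilon(B)=\inf\{\epsilon\in[\epsilon_0,1]:\Gamma(\epsilon)\le B\}.$$

**Corollary 3.3 (Regret–Communication Trade-off).** Let $\mathcal H$ be regular. Suppose that $\mathcal H$ is local, or that $M$ is bounded by a constant, or that $\epsilon(B)\ge T^{-1/(d+2)}$. Then there is $\xi=\widetilde O(1)$ such that, for $B\ge\xi M$,

$$R^*(\xi B)=\widetilde O\big(MT\epsilon(B)+M\big)\qquad\text{and}\qquad R^*(B/\xi)=\Omega\big(MT\epsilon(B)\big).$$

**Remark 3.3.** For $\beta\ge1$ we have $\mathrm{fat}_\gamma(\mathcal H_\beta)\asymp\gamma^{-d/\beta}$. Up to constants, the supremum in $\Gamma$ is then attained at $\gamma=\epsilon$ if $\beta\le d/2$, and at $\gamma=\epsilon\sqrt{\bar M}$ otherwise. For $\mathcal H_0$ it is attained at $\gamma=1$. This gives Table 1.

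For unrestricted deviations and $T$ large, the minimax regret thus costs $M(MT)^{d/(d+2)}$ bits, up to logarithmic factors. The figure $MT^{d/(d+2)}$ of Li et al. agrees with this in $T$. Their derivation absorbs the remaining power of $M$ into a constant.

The term $JD_\epsilon$ cannot simply be deleted from Theorem 3.1. For some classes, working in parallel costs extra communication.

**Proposition 3.4.** Let $1/\epsilon$ be a large integer, $d=6$, $T=\epsilon^{-4}$ and $M=\epsilon^{-5}$. There is a class of 2-Lipschitz functions with $M+\Gamma(\epsilon/\xi)=\widetilde O(\epsilon^{-5})$ for every polylogarithmic $\xi\ge1$, on which regret $c\epsilon MT$ requires $\widetilde\Omega(\epsilon^{-6})$ bits.

## 4 Discussions and Conclusions

The communication cost of a federated $\mathcal X$-armed bandit is set by the complexity of the differences between clients. The complexity of the objective only caps it.

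Several questions remain. For regular classes that are not local, with many clients and a short horizon, our bounds can differ by a factor of up to $J\le M$. Our results are minimax, so $d$ is the dimension of the domain and not the near-optimality dimension of an instance. Finally, the algorithm must know $\mathcal H$, and its search over nets is not computationally efficient in general.

# Appendix

## A Additional Related Works

**Federated bandits.** The closest work is Li et al. (2022), whose elimination rule underlies our coarse phases. Li et al. (2023) and Arabzadeh et al. (2024) study personalized objectives. For identical clients and finitely many arms, Wang et al. (2020) show that very little communication suffices.

**Distributed optimization and learning.** Arjevani and Shamir (2015) relate the number of communication rounds in convex optimization to the similarity of the local functions. Alistarh and Korhonen (2021) reduce set disjointness to nonconvex optimization. Balcan et al. (2012) and Kane et al. (2019) bound the communication of distributed classification by the VC dimension of the target class. In our setting only the differences between clients have low complexity.

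**Borrowed techniques.**

- The telescoping sum in Calibrate is multilevel Monte Carlo (Giles, 2008), which Woodruff et al. (2026) also use to save communication.
- The halving argument combines sampling in the style of Clarkson (1995) with Occam's razor (Blumer et al., 1987).
- The barrier in Scan is related to inverse gap weighting (Abe and Long, 1999).
- Coarse elimination is also used to make fine measurements affordable by Lyu and Huang (2026).
- Our lower bound embeds the hide-and-seek problem of Shamir (2014). Interactive lower bounds of this type are due to Braverman et al. (2016). We include a short proof of the version we need.

## B Notations and Useful Lemmas

### B.1 Notations

An overline denotes the average over all $M$ clients. In phase $h$, let $x^\circ\in X_h$ be the corner of the node containing $x^*$, so that $\Delta(x^\circ)\le\eta$.

For $j_0\le j\le h$ and each level-$j$ block $A$,

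$$n_j=1\ \text{ or }\ n_j4^j\le2^dJ,\qquad4^{j_0}K\le\max\{K,4J\},\qquad\frac{|A|}{t_j^2}\le\tau:=1+\frac K{J\eta^2}.\tag{1}$$

The first two statements follow from the minimality of $b_j$ and $j_0$. For the third, either $n_j\ge J4^{-j}$, or else $j=h$ and $|A|=1$. Note also that $4^{j_0}\le4M$, and that a level-$(j+1)$ block is a union of at most $4^d$ level-$j$ blocks.

We analyze the algorithm as if it ran all its phases, since stopping early only removes regret. "With high probability" means with conditional failure probability $(2MT)^{-\Omega(C_0)}$. We use polynomially many such events in $MT$. For large $C_0$ they all hold except with probability $1/(MT)$, and this exception adds at most 1 to the expected regret.

### B.2 Supporting Lemmas

**Lemma B.1 (Alon et al., 1997).** For a finite set $A$ and $0<t\le1$, the class $\mathcal H|_A$ has a $t$-net $\mathcal N$ in sup norm with

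$$\log|\mathcal N|=O\big((1+\mathrm{fat}_{t/8}(\mathcal H|_A))\log^2(2|A|/t)\big).$$

**Lemma B.2 (Hölder Classes).** Every $\mathcal H_\beta$ is local. If $\beta>0$, then $\mathrm{fat}_\gamma(\mathcal H_\beta)\asymp\gamma^{-d/\beta}$ for $\gamma\le1$.

**Proof.** For $\beta=0$ the dimension is infinite and locality is trivial. Let $\beta>0$. Split a cube of side $w$ into $O(1+w^d\gamma^{-d/\beta})$ subcubes, on each of which every $g\in\mathcal H_\beta$ is within $\gamma/2$ of a polynomial of degree less than $\beta$.

Suppose a shattered set had more points in one subcube than the dimension of this polynomial space. Then some $p$ on those points, with $\|p\|_1=1$, would annihilate the polynomials. This gives $\sup_g\langle p,g\rangle\le\gamma/2$, a contradiction. So the dimension on the cube is $O(1+w^d\gamma^{-d/\beta})$.

Disjoint smooth bumps of height $\gamma$ and width $\asymp\gamma^{1/\beta}$ give the matching lower bound on $\mathcal X$. For $\gamma$ of constant order, constant functions suffice. Summing the upper bound over $\mathcal P_b$ proves locality. $\square$

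**Lemma B.3 (Calibration).** With high probability, Calibrate$(Q)$ satisfies:

1. $|q_{m,j}-g_m|\le7t_j$ on $Q$, for all $m$ and $j_0\le j\le h+1$;
2. $|W-\sum_j\overline{\delta_j}|\le\eta/2$ on all of $X_h$;
3. $|\tilde f-f|\le\eta$ on $Q$.

**Proof.** We use downward induction on $j$, with the hypothesis $|\tilde f_{j+1}-f|\le2t_j$ on $Q$. It holds for $j=h$, and statement 1 is trivial for $j=h+1$.

Hoeffding's inequality and $4^{j_0}\le4M$ give, on $Q$,

$$|Y_{m,j}-f_m|\le t_j,\qquad|\overline{Y_j}-f|\le2^{-j_0}t_j/4.$$

Hence $Y_{m,j}-\tilde f_{j+1}$ is within $3t_j$ of $g_m$. A suitable net element therefore exists, and statement 1 follows at level $j$. In particular, no clipping occurs on $Q$.

Now condition on all the functions $q_{m,j}$, $q_{m,j+1}$ and $Y_{m,j}$. The level-$j$ panels are independent of them, and a panel of all clients makes no sampling error.

A random first panel averages $L4^j$ terms bounded by $21\cdot2^j\eta$. At any $x\in X_h$, its error exceeds $\eta/(2h+2)$ with probability at most $2\exp(-\Omega(L/(h+1)^2))$. Summing over levels gives

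$$\Big|W_j-\sum_{i\ge j}\overline{\delta_i}\Big|\le\eta/2.$$

On $Q$ the sum telescopes to $\overline{q_j}$.

On $Q$, the second panel averages terms within $8t_j$ of $f(x)$, so its error is at most $2^{-j_0}t_j/4$ with high probability. Therefore

$$|\tilde f_j-f|\le\eta/2+2^{-j_0}t_j/2\le2^{-j_0}t_j\quad\text{on }Q.$$

This continues the induction. At $j=j_0$ we obtain statements 2 and 3. $\square$

**Lemma B.4 (Private Search).** Suppose that $g_m|_A\in V$ and $v\le f(\hat x)$. Scan makes $\widetilde O(|A|/t^2)$ pulls and returns $u\in V$ and a probability distribution $\pi$. With high probability its pulls have total regret $\widetilde O(|A|(f^*-v+t)/t^2)$, and

$$f(x)-\langle\pi,f\rangle\le u(x)-g_m(x)+3t\qquad\text{for all }x\in A.\tag{2}$$

**Proof.** The count of pulls follows from $w_{i+1}\ge t/2$. By Hoeffding's inequality, $\ell_i\le f_m\le\ell_i+w_i$ on $A$ for all $i$, with high probability. The minimizer exists because $V$ is compact and the objective tends to infinity as $c\to\infty$.

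Put $p_i=\lambda/s_i$. Optimality in $c$ gives $\|p_i\|_1\le1$, with equality if $c_i>v$. So $\pi_i$ is a probability distribution. Optimality in the direction $g_m-u_i$ gives $\langle p_i,g_m-u_i\rangle\le0$. Consequently

$$\langle p_i,f\rangle=\langle p_i,f_m-g_m\rangle\ge\langle p_i,\ell_i-u_i\rangle=c_i\|p_i\|_1-t.\tag{3}$$

*Regret.* By (3) and $c_i\ge v$, we have $\langle p_i,\Delta\rangle\le f^*-v+t$. Also

$$w_{i+1}^{-2}=\frac4{(s_i+t)^2}\le\frac1{s_it}=\frac{|A|\,p_i}{t^2}.$$

So iteration $i$ has regret at most $|A|+L|A|(f^*-v+t)/t^2$.

*Inequality (2).* We have $\langle\pi_i,f\rangle\ge c_i-t$. This follows from (3) if $c_i>v$, and from $f(\hat x)\ge v$ otherwise. With $c=\sum_i\omega_ic_i$, we get $\langle\pi,f\rangle\ge c-t$.

Moreover,

$$u_i+c_i-f_m\ge s_i-w_i=2w_{i+1}-w_i-t.$$

The sum $\sum_i2^i(2w_{i+1}-w_i)$ telescopes to $2^{r+1}w_{r+1}-1\ge-1$. Since $2^{r+1}-1\ge1/t$, it follows that $u+c-f_m\ge-2t$. Substituting $f=f_m-g_m$ gives (2). $\square$

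**Lemma B.5 (The Candidate Set Halves).** With high probability, each repetition in a fine phase removes at least half of $\mathcal C$.

**Proof.** By Lemma B.3 and the definition of $V$, nobody objects to an arm of $Q$. On $Q$ we also have $W\le\overline{q_0}+\eta/2\le8\eta$, because $\bar g=0$. So all of $Q$ is removed.

Indices from $\mathcal N_{j,A}$ are sent by at most $3+2\cdot4^d\le4^{d+1}$ panels, each with at most $\min\{M,L4^j\}$ seats. Given $\mathcal C$ and $\mathcal A$, the surviving set is determined by these indices alone. It therefore belongs to a family of at most $2^{N-L}$ sets, fixed before $Q$ is drawn.

A set containing more than half of $\mathcal C$ avoids $Q$ with probability at most $2^{-N}$. A union bound finishes the proof. $\square$

**Lemma B.6 (Elimination Yields a Good Proposal).** Consider a fine phase that starts with $x^*\in\mathcal A$ and $v\le f(\hat x)$. With high probability, a repetition that removes $x^\circ$ adds to $Z$ an arm of gap at most $312\eta$.

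**Proof.** Evaluate all functions at $x^\circ$, and consider only the blocks containing it. Condition on the calibration and on the outputs that Scan would give for every client. The audit panels are independent of these.

Let $\pi_{m,j}$ be the distribution of client $m$ at level $j$, and put $G_{m,j}=\langle\pi_{m,j},\Delta\rangle$. Inequality (2), the rounding error and $\Delta(x^\circ)\le t_j$ give $G_{m,j}\le u_{m,j}-g_m+5t_j$. If $m$ does not object at level $j$, then

$$0\le G_{m,j}\le q_{m,j}-g_m+13t_j.\tag{4}$$

Let $\alpha_j$ be the fraction of all clients that object at level $j$. If $\alpha_j>2^{-j}/(4h+4)$ for some $j$, that panel contains an objector with high probability, and $x^\circ$ stays. So we may assume that

$$\sum_j\alpha_j\le\tfrac14,\qquad\sum_j\alpha_jt_j\le\eta/4,\qquad W\le8\eta.$$

Put $S_m=\sum_j\delta_{m,j}$. Lemma B.3 gives $\bar S\le9\eta$.

Let $U$ be the set of clients that never object. For $m\in U$ there is no clipping, so $S_m=q_{m,0}$, and (4) gives

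$$S_m-g_m\ge G_{m,0}-13\eta.$$

For $m\notin U$, let $j$ be the highest level at which $m$ objects. Then $\sum_{i>j}\delta_{m,i}=q_{m,j+1}\ge g_m-26t_j$. This follows from (4) if $j<h$, and is trivial if $j=h$. The remaining increments sum to at least $-42t_j$. Hence

$$S_m-g_m\ge-68t_j.$$

Averaging over all clients and using $\bar g=0$ gives

$$\frac1M\sum_{m\in U}G_{m,0}\le9\eta+13\eta+17\eta=39\eta.$$

By Markov's inequality, at most $M/4$ clients in $U$ have $G_{m,0}>156\eta$. At most $M/4$ clients lie outside $U$. So at least half of all clients have $G_{m,0}\le156\eta$, and with high probability the level-0 panel contains one of them. Each of its $L$ proposals has gap at most $312\eta$ with probability at least $1/2$. $\square$

## C Main Proofs

### C.1 Proof of the Upper Bound (Theorem 3.1)

If $H<0$, then $\epsilon>1/8$ and there is nothing to prove.

**Correctness.** We claim that after every phase

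$$x^*\in\mathcal A,\qquad\hat x\in X_h\cap\mathcal A,\qquad f^*-314\eta\le v\le f(\hat x).$$

In a coarse phase, $x^\circ\in Z$ and

$$\tilde f(x^\circ)\ge f^*-2\eta\ge\tilde f(\hat x)-3\eta.$$

So the node of $x^*$ is kept and $v\ge f^*-3\eta$. Every kept corner has gap at most $6\eta$, so every point of the new region $\mathcal A$ has gap at most $7\eta$.

In a fine phase, Lemma B.5 shows that $\mathcal C$ is emptied within $dh+1$ repetitions. One of them removes $x^\circ$. By Lemma B.6, the set $Z\subseteq X_h\cap\mathcal A$ contains an arm of gap at most $312\eta$. Statement 3 of Lemma B.3 then gives the claim.

It follows that $\Delta(\hat x)\le f^*-v=O(\eta)$ throughout phase $h$.

**Regret of calibration.** A value $Y_{m,j}(x)$ is needed by $O(L4^j)$ clients, auditors included. Each spends $L/t_j^2$ pulls on it. So each call pulls each of its arms $\widetilde O(\eta^{-2})$ times.

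A coarse phase calibrates at most $K$ arms, each of gap at most $14\eta$. Its calibration regret is $\widetilde O(K/\eta)$.

A fine phase calibrates $\widetilde O(N)$ arms, since $|Z|=\widetilde O(J)$. The last coarse phase $h_0$ satisfies $2^{d(h_0+1)}>N$, so all active arms have gap at most $14N^{-1/d}$. As $N<K$ and $d\ge1$, the calibration regret is

$$\widetilde O(N^{1-1/d}\eta^{-2})\le\widetilde O(K^{1-1/d}\eta^{-2})=\widetilde O(K/\eta).$$

**Regret of audits.** At level $j$, each block is scanned by at most $L2^j$ clients. By Lemma B.4 this costs $\widetilde O(2^jK/t_j)=\widetilde O(K/\eta)$.

**Regret of waiting.** By (1), each panel seat requires $\widetilde O(\tau)$ pulls. At level $j$, a client's expected number of seats is $O(n_j\min\{1,L4^j/M\})=O(L)$. By a Chernoff bound, the actual number is $O(L)$ with high probability. So the phase lasts $\widetilde O(\tau)$ rounds, and the pulls of $\hat x$ cost

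$$\widetilde O(M\tau\eta)=\widetilde O\big(M+M\eta^{-(d+1)}/J\big).$$

Since $\eta\ge\epsilon$, $J\le M$ and $\epsilon^{-(d+2)}\le JT$, each of these three contributions is $\widetilde O(\epsilon MT+M)$. There are logarithmically many phases. After the last one, each pull has gap $O(\epsilon)$. This proves the regret bound.

**Communication.** The numbers of phases, of repetitions per phase and of levels per call are each $O(\log(2MT))$, which bounds the number of communication rounds.

A calibration and an audit together send at most $N$ bits of indices. The empirical means take $\widetilde O(4^{j_0}|Q|)=\widetilde O(N)$ bits, by (1). The proposals take $\widetilde O(J)$ bits. The total is therefore $\widetilde O(N)=\widetilde O(E+M)$ on every run.

It remains to bound $E$. Fix $h$ and $j$, and put $\gamma=t_j/8$. Since $\eta\ge8\epsilon$, we have $\gamma\ge\epsilon$ and $4^j\le\gamma^2/\epsilon^2$. By Lemma B.1 and (1), the corresponding term of $E$ is

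$$\widetilde O\big(M+\min\{M,4^j\}F\big),\qquad\text{where }F=\sum_A\mathrm{fat}_\gamma(\mathcal H|_A)\le K\le\epsilon^{-d}.$$

- If $n_j=1$, then $F\le D_\gamma$, so $\min\{M,4^j\}F\le\Gamma(\epsilon)$.
- If $n_j>1$, then $4^jF\le4^jn_jD_\epsilon\le2^dJD_\epsilon$.
- If $\mathcal H$ is local, then in both cases $F=O(n_j+D_\gamma)$, so $\min\{M,4^j\}F=O(M+\Gamma(\epsilon))$. $\square$

### C.2 Proof of the Lower Bound (Theorem 3.2)

Fix $\gamma\in[\epsilon,1]$. We prove the bound with $D_\gamma\min\{M,\gamma^2/\epsilon^2\}$ in place of $\Gamma(\epsilon)$.

**The instances.** We choose a set $S=\{s_1,\dots,s_D\}$ with $\Omega(D_\gamma)\le D\le\epsilon^{-d}$, and functions $\phi_z\in\mathcal H$ with $\phi_z(s_i)=\gamma z_i$ for all $z\in\{\pm1\}^D$.

- If $\mathcal H$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$, these exist by Definition 1.
- If $\mathcal H=\mathcal H_\beta$ with $\beta<1$, let $S$ be the centers of a grid of cubes of side $w=1/\lfloor1/\max\{\epsilon,\gamma^{1/\beta}\}\rfloor$, where $\gamma^{1/0}=0$. Use the tents
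$$\phi_z(x)=\gamma\sum_iz_i\,(1-2\|x-s_i\|/w)_+.$$
They lie in $\mathcal H_\beta$ because $\gamma\le w^\beta$. In this case put $\Lambda=1$.

If $D\le1$, the desired bound is covered by the term $M$. So assume $D\ge2$.

Let $\kappa=1/(16\Lambda)$, and let $\theta\in[\epsilon/(2\gamma),1]$ be chosen below. Put $a=\kappa\epsilon/(\theta\gamma)\le2\kappa$. Give client $m$ a vector $z_m\in\{\pm1\}^D$ and the objective

$$f_m(x)=\tfrac12-\tfrac14\mathrm{dist}(x,S)+a\,\phi_{z_m}(x)\in[0,1].$$

By convexity and symmetry, $g_m=a(\phi_{z_m}-\bar\phi)\in\mathcal H$.

Call the input *planted at $i$* if $\|\bar z\|\le2\theta$ and $\bar z_i\ge\bar z_k+\theta/2$ for all $k\ne i$. For a planted input, $a\bar\phi$ is $\frac14$-Lipschitz. Indeed, its constant is at most $a\Lambda\le\frac18$ in the first case, and at most $4a\gamma\theta/w\le4\kappa$ for the tents. So Assumption 1 holds, and $f(x)$ is at most the value of $f$ at a nearest point of $S$.

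Since $f(s_k)=\frac12+\kappa\epsilon\bar z_k/\theta$, every arm whose nearest point is not $s_i$ has gap at least $\kappa\epsilon/2$. Choose one of the $MT$ pulls uniformly, and let $\iota$ be the index of its nearest point, with ties broken by a fixed rule. If $c\le\kappa/20$, the regret guarantee implies

$$\mathbb P(\iota=i)\ge0.9\quad\text{for every input planted at }i.\tag{5}$$

**Many clients: $M\ge128\ln(20D)$.** Take

$$\theta=\max\Big\{\frac\epsilon{2\gamma},\sqrt{\frac{32\ln(20D)}M}\Big\}\le\frac12.$$

Under $P_0$, let all $z_{m,k}$ be independent uniform signs. Under $P_i$, let coordinate $i$ of each client have mean $\theta$ instead. By Hoeffding's inequality, with $P_i$-probability at least $0.9$ every $\bar z_k$ is within $\theta/4$ of its mean. The input is then planted at $i$. Hence (5) gives $P_i(\iota=i)\ge0.8$.

Fix all randomness other than $z$, including the uniform variables that generate the Bernoulli rewards. Let $\Pi$ consist of $\iota$ and the delivered bits, each labelled by its round and sender. It takes at most $(2MT+1)^BD$ values.

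Because $f_m$ depends only on $z_m$, the inputs that produce a given value of $\Pi$ form a product set across clients. With $\mu_{m,i}=\mathbb E_0[z_{m,i}\mid\Pi]$, it follows that

$$\frac{P_i(\Pi)}{P_0(\Pi)}=\prod_m(1+\theta\mu_{m,i}).$$

We have $\mathbb E_0\mu_{m,i}=0$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le\frac12$. Therefore

$$\sum_i\mathrm{KL}(P_0^\Pi\|P_i^\Pi)\le\theta^2\sum_{m,i}\mathbb E_0\mu_{m,i}^2\le2\theta^2\sum_{m,i}I_0(z_{m,i};\Pi)\le2\theta^2\big(B\ln(2MT+1)+\ln D\big).$$

Here $I_0$ is mutual information under $P_0$. The second step is Pinsker's inequality. The third holds because the $z_{m,i}$ are independent, so the informations sum to at most the entropy of $\Pi$.

Now average over the fixed randomness. Since $\sum_iP_0(\iota=i)=1$ and $D\ge2$, the average over $i$ of $P_i(\iota=i)-P_0(\iota=i)$ is at least $0.3$. By the inequalities of Pinsker and Jensen, the averaged left side is at least $0.18D$. Thus

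$$B+1=\Omega\Big(\frac D{\theta^2\log(2MT)}\Big)=\Omega\Big(\frac{D\min\{M,\gamma^2/\epsilon^2\}}{\log^2(2MT)}\Big).$$

**Few clients: $M<128\ln(20D)$.** Take $\theta=1$. We use the following theorem of Razborov (1992). Two players hold subsets of $\{1,\dots,D\}$ that share at most one element. Deciding whether the sets are disjoint, with error at most $0.1$, requires $\Omega(D)$ bits, even with shared randomness.

One player simulates the first $\lfloor M/2\rfloor$ clients, and the other simulates the rest. Each gives its clients the vector equal to $+1$ on its set and $-1$ elsewhere. If the sets meet at $i$, then $\bar z_i=1$ and $\bar z_k\le1/3$ for $k\ne i$. So the input is planted at $i$.

To simulate the algorithm, each player announces the next round in which one of its clients would speak, assuming silence until then. The players exchange the messages of the earlier round and repeat. At the end they announce $\iota$ and check whether it lies in both sets.

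This takes $O((B+1)\log(2MT))$ bits, and by (5) it decides disjointness. Hence

$$B+1=\Omega\big(D/\log(2MT)\big)=\Omega\big(DM/\log^2(2MT)\big).\qquad\square$$

### C.3 Proof of the Trade-off (Corollary 3.3)

The function $\Gamma$ is nonincreasing, and $\Gamma(1)\le1$. Apply Theorem 3.1 with $\epsilon=\min\{1,2\epsilon(B)\}$, so that $\Gamma(\epsilon)\le B$. Under each hypothesis, either $\mathcal H$ is local or $J=O(1)$. Since $D_\epsilon\le\Gamma(\epsilon)$, the algorithm sends $\widetilde O(B)$ bits. This proves the upper bound.

If $\epsilon(B)\le2\epsilon_0$, the lower bound is the centralized one, since identical clients are allowed. Otherwise take $\epsilon=\epsilon(B)/2$, so that $\Gamma(\epsilon)>B$. By Theorem 3.2, regret $c\epsilon MT$ with budget $B/\xi$ would force

$$2B/\xi\ge B/\xi+M\ge cB/\log^2(2MT).$$

This fails for a large enough polylogarithmic $\xi$. $\square$

### C.4 Proof of Proposition 3.4

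Use the tents of Appendix C.2 with $\gamma=w=\epsilon$, so that $D=\epsilon^{-6}$ and $\theta=1/2$. They are 2-Lipschitz.

Polynomials of degree less than $T$ over a binary field with between $D$ and $2D$ elements give a $T$-wise independent uniform distribution on $\{\pm1\}^D$, supported on at most $(2D)^T$ vectors. Let $\mathcal Z$ consist of these vectors and their neighbors at Hamming distance one. Let $\mathcal H$ be the convex hull of $\{\pm\phi_z:z\in\mathcal Z\}$.

If $n$ points are $\gamma'$-shattered, the maximal inequality for Rademacher sums gives $n\gamma'\le\epsilon\sqrt{2n\ln(2|\mathcal Z|)}$. Hence $\mathrm{fat}_{\gamma'}(\mathcal H)=\widetilde O(T\epsilon^2/\gamma'^2)$ and $\Gamma(\epsilon/\xi)=\widetilde O(T\xi^2)$. This gives the claimed bound on $M+\Gamma(\epsilon/\xi)$.

Now draw the $z_m$ independently from the $T$-wise independent distribution, and redraw coordinate $i$ of each with mean $\theta$. The deviations lie in $\mathcal H$. The clients are independent and the coordinate marginals are those of $P_i$, so the input is planted at $i$ with probability at least $0.9$.

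Each pull depends on at most one coordinate, and each client makes $T$ pulls. The whole interaction therefore has the same law as under $P_i$. So $P_i(\iota=i)\ge0.8$ still holds, and the many-clients argument gives $B=\widetilde\Omega(D)=\widetilde\Omega(\epsilon^{-6})$. $\square$
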